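\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ord}{\operatorname{ord}}

\title{The Optimal Delay Exponent of Self Triggered Local Stabilization\\ for Single-Input Nonlinear Systems with Real Unstable Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large the actuation delays can be when a nonlinear system must be locally stabilized by a self triggered controller with a prescribed, long minimum sampling time $\tau$. The system is $C^1$, has one input, and has a stabilizable linearization whose unstable eigenvalues have real parts $\sigma_1\ge\sigma_2\ge\cdots$. First, we construct a static controller that tolerates unknown time-varying delays up to $e^{-(h+o(1))\tau}$, where $h=\sigma_1+\sigma_2+\sigma_4+\sigma_6+\cdots$. Then, assuming that the unstable eigenvalues are real, we prove that no self triggered controller achieves a smaller exponent, even with memory, and that the best exponent under constant sampling is $\sigma_1+\sigma_2+\sigma_3+\cdots$. For such systems with at least three unstable modes, self triggering therefore tolerates exponentially larger delays than every controller with constant sampling. An example shows the mechanism.
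\end{abstract}

\section{Introduction}

When a feedback loop is closed over a wireless network, every sample costs energy, and every command reaches the actuator after an uncertain delay. One would like to sample rarely and also to tolerate large delays. For an unstable plant these aims conflict, since the error caused by a late command grows until it can be corrected.

In self triggered control, the controller chooses the next sampling instant together with the current input~\cite{Velasco,Wang}. A nonlinear theory was developed in~\cite{Anta}, starting from the event triggered scheme of~\cite{Tabuada}. Di Benedetto, Di Gennaro and D'Innocenzo~\cite[Theorem~1]{DDD} considered smooth systems with actuation delays. Under Lipschitz conditions on the comparison functions of a Lyapunov function, their theorem asserts asymptotic stability for \emph{some} minimum sampling time $\tau_{\min}>0$ and \emph{some} delay bound $\Delta_{\max}>0$. They also observe that their design trades one of these quantities against the other.

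Later designs use control Lyapunov functions~\cite{PM}, treat uncertain models~\cite{Tiberi}, or handle delays with dynamic triggering rules~\cite{Hertneck}. Like the tradeoff curves of~\cite{Heemels}, these are sufficient conditions. Limits of performance are known for the delay margin of linear time-invariant controllers~\cite{Middleton,Qi}, for first-order sampled systems with clock offsets~\cite{Wakaiki}, and for transmission rates under delays~\cite{Khojasteh}. For the $\ell_2$ gain of linear systems, it is shown in~\cite{Antunes}, under technical assumptions, that triggering cannot beat optimal periodic control at the same average rate. We are not aware of a result that determines the best delay bound over all self triggered controllers with a given minimum sampling time.

We strengthen the theorem of~\cite{DDD} in two ways. We consider local stabilization of $C^1$ systems with stabilizable linearization. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the positive real parts of the eigenvalues of the linearization, counted with multiplicity and followed by zeros, and put
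\begin{equation}\label{hH}
h=\sigma_1+\sum_{i\ge1}\sigma_{2i},\qquad H=\sum_{i\ge1}\sigma_i .
\end{equation}
First, the minimum sampling time $\tau$ is prescribed. For single-input systems and all large $\tau$, we construct a static self triggered controller with $\Delta_{\max}=c\tau^{-N}e^{-h\tau}$ (Theorem~\ref{T1}). That long sampling times are locally feasible is classical~\cite{KHN}. The new point is the exponent $h$.

Second, for single-input systems whose unstable eigenvalues are real, this exponent is optimal among all self triggered controllers (Theorem~\ref{T2}). If these eigenvalues are also simple and there are none on the imaginary axis, the two bounds differ only by a constant factor. As a benchmark, we show that for single-input systems with real unstable eigenvalues the optimal exponent under constant sampling is $H$ (Theorem~\ref{T3}). The sum $H$ is familiar from quantization and sector uncertainty~\cite{Elia,Fu}. Self triggering removes the terms $\sigma_3,\sigma_5,\dots$ from it.

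The gain comes from using the sampling instants as a second input. Moving an instant has an effect only if the control jumps there, so our controller maintains a decaying oscillation on purpose. Linearizing along a nontrivial trajectory from the origin back to the origin is the idea of Coron's return method~\cite{Coron}. Varying switching times is a standard device of controllability theory~\cite{Sussmann}. The converse uses Rolle's theorem for exponential sums, as in the theory of Chebyshev systems~\cite{Karlin}.

Section~\ref{S2} states the problem. Section~\ref{S3} constructs the controller, and Section~\ref{S4} proves the limits. Section~\ref{S5} gives an example.

\section{Problem Formulation}\label{S2}

We use the model of~\cite{DDD}. The plant is
\begin{equation}\label{sys}
\dot x=f_0(x,u),\qquad x(0)=x_0,
\end{equation}
where $x$ and $u$ range over neighborhoods of the origin in $\R^n$ and $\R^p$. The state is sampled at instants $0=t_0<t_1<\cdots$. The value $u_k$ computed at $t_k$ is applied after a delay $\Delta_k$:
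\[
u(t)=0\ \text{ on }[0,\Delta_0),\qquad u(t)=u_k\ \text{ on }[t_k+\Delta_k,\,t_{k+1}+\Delta_{k+1}).
\]
We put $u_{-1}=0$. The delays form an arbitrary sequence in $[0,\Delta_{\max})$, where $\Delta_{\max}\le t_{k+1}-t_k$ for all $k$.

\begin{definition}
A \emph{self triggered controller} gives $u_k$ and $t_{k+1}$ as functions of $x|_{[0,t_k]}$ and of $\Delta_0,\dots,\Delta_{k-1}$. It is \emph{static} if
\[
u_k=\kappa(x(t_k)),\qquad t_{k+1}=t_k+\tau_s(x(t_k))
\]
for some functions $\kappa$ and $\tau_s$, not necessarily continuous. It has \emph{constant sampling} if $t_k=kT$ for a fixed $T$.
\end{definition}

\begin{definition}\label{Dstab}
The loop is \emph{stable} if for every $\epsilon>0$, all sufficiently small $x_0$ give $\|x(t)\|+\|u(t)\|\le\epsilon$ for all $t\ge0$ and all delay sequences. It is \emph{asymptotically stable} if moreover $(x(t),u(t))\to0$ for small $x_0$. It is \emph{exponentially stable} if $\|x(t)\|+\|u(t)\|\le Ce^{-ct}\|x_0\|$ for small $x_0$, with $C,c>0$ independent of $x_0$ and of the delays.
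\end{definition}

\begin{problem}[Delay margin problem]
Given $\tau>0$, determine the supremum $\Delta^\star(\tau)$ of the bounds $\Delta_{\max}\le\tau$ for which some static controller with $\tau_s\ge\tau$ makes the loop asymptotically stable. Determine also the supremum $\Delta^\star_c(\tau)$ obtained when $\tau_s$ must be constant.
\end{problem}

In this notation, the theorem of~\cite{DDD} asserts that $\Delta^\star(\tau)>0$ for some $\tau>0$. We study the two margins as $\tau\to\infty$. Equivalently, we ask how slowly one can sample when the delays are small.

\section{Self Triggered Stabilizing Control}\label{S3}

\begin{assumption}\label{A1}
$f_0$ is of class $C^1$, $f_0(0,0)=0$, and the pair $A=\partial_xf_0(0,0)$, $B=\partial_uf_0(0,0)$ is stabilizable.
\end{assumption}

In~\cite{DDD} one assumes a smooth feedback $\kappa$ and a Lyapunov function with $\dot V\le-\alpha_3(\|x\|)$ and $\|\partial V/\partial x\|\le\alpha_4(\|x\|)$, where $\alpha_3^{-1}$ and $\alpha_4$ are Lipschitz. Taken literally, these conditions are incompatible at the origin, because they give $\alpha_3(\|x\|)\le\alpha_4(\|x\|)\|f_0(x,\kappa(x))\|=O(\|x\|^2)$. A natural replacement, which admits quadratic Lyapunov functions, is $s\alpha_4(s)\le C\alpha_3(s)$, with $\kappa(0)=0$. Then $V$ is also a Lyapunov function of $\dot x=f_0(x,\kappa(x))+\epsilon x$ for small $\epsilon>0$. Hence the closed loop linearization is Hurwitz, and Assumption~\ref{A1} holds.

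We call $A$ \emph{regular} if it has no eigenvalue on the imaginary axis and its eigenvalues with positive real part are simple.

\begin{theorem}\label{T1}
Let Assumption~\ref{A1} hold with $p=1$ or, more generally, with $(A,Bb)$ stabilizable for some $b\in\R^p$. There are $c,\tau_0>0$ and $N\ge0$, depending only on $(A,B)$, with the following property. For every $\tau\ge\tau_0$, some static controller with $\tau\le\tau_s\le\tau+3$ makes the loop exponentially stable for
\[
\Delta_{\max}=c\,\tau^{-N}e^{-h\tau}.
\]
If $A$ is regular, one can take $N=0$.
\end{theorem}

\begin{proof}
Restricting $u$ to the line $\R b$, we may assume $p=1$. Choose coordinates $x=(z,w)$ in which $A=\operatorname{diag}(A_z,A_w)$ and $B=(B_z,B_w)$, where $A_w$ is Hurwitz and $A_z$ has eigenvalues $\lambda_1,\dots,\lambda_r$ with $\operatorname{Re}\lambda_i=\sigma_i\ge0$. The pair $(A_z,B_z)$ is controllable. If $r=0$, then $\kappa=0$ works, so let $r\ge1$.

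We shall choose a nominal period $T\in[\tau+1,\tau+2]$. We write $X\lesssim Y$ if $X\le CT^NY$ for large $\tau$, with $C,N$ depending only on $(A,B)$. Powers of $T$ will arise only from multiple eigenvalues or from eigenvalues on the imaginary axis. Thus, if $A$ is regular, every such estimate below holds with $N=0$.

A \emph{plan} is a sequence $\pi=(u_j,T_j)_{j\ge0}$, where $u_j\to0$ exponentially and $|T_j-T|\le1$. Its switching times are $s_0=0$ and $s_{j+1}=s_j+T_j$. Its jumps are $v_j=u_j-u_{j-1}$, $j\ge1$, and its input is $u_\pi(t)=u_j$ on $[s_j,s_{j+1})$. Let $S\pi=(u_{j+1},T_{j+1})_{j\ge0}$ and
\[
Z(\pi)=-\int_0^\infty e^{-A_zt}B_zu_\pi(t)\,dt .
\]
Splitting the integral at $T_0$ gives
\begin{equation}\label{shift}
Z(S\pi)=e^{A_zT_0}Z(\pi)+\int_0^{T_0}e^{A_zt}B_z\,dt\;u_0 .
\end{equation}
So $Z(\pi)$ is the state that $\pi$ steers to zero in the linearized system without delays. Introduce the controllable pair of dimension $q=r+1$
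\[
F=\begin{pmatrix}A_z&B_z\\0&0\end{pmatrix},\qquad G=\begin{pmatrix}0\\1\end{pmatrix}.
\]
Since $e^{-Fs}G=(-\int_0^se^{-A_zt}B_z\,dt,\,1)$ and $u_\pi(t)=-\sum_{s_j>t}v_j$, we have
\begin{equation}\label{aug}
(Z(\pi),u_0)=-\sum_{j\ge1}e^{-Fs_j}Gv_j .
\end{equation}

\emph{Step 1: good periods.}
The order $\ord\phi$ of a nonzero exponential polynomial $\phi(T)=\sum_\omega P_\omega(T)e^{\omega T}$ is the largest $\operatorname{Re}\omega$ with $P_\omega\ne0$. Order $\mathbb C$ lexicographically, by real part and then by imaginary part. The leading exponent of a product is then the sum of the leading exponents, so $\ord$ is additive.

Given finitely many nonzero exponential polynomials $\phi_i$, for each large $\tau$ there is $T\in[\tau+1,\tau+2]$ such that
\begin{equation}\label{good}
e^{T\ord\phi_i}\lesssim|\phi_i(T)|\qquad\text{for all }i.
\end{equation}
Indeed, let $\phi=\prod\phi_i$, with leading term $c_0T^de^{\omega T}$. The functions $\theta\mapsto\phi(\tau+\theta)$ lie in a fixed finite dimensional space, and their coefficient of $\theta^de^{\omega\theta}$ is $c_0e^{\omega\tau}$. By equivalence of norms, $\max_{1\le\theta\le2}|\phi(\tau+\theta)|\ge ce^{\tau\ord\phi}$. Together with the upper bounds $|\phi_i(T)|\lesssim e^{T\ord\phi_i}$, this gives \eqref{good}.

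\emph{Step 2: an interpolation estimate.}
Put $j_0=0$ and $j_i=\lfloor i/2\rfloor+1$ for $i\ge1$. Thus $(j_1,j_2,\dots)=(1,2,2,3,3,\dots)$, and
\begin{equation}\label{slots}
\sum_{i\ge1}\sigma_i(j_i-j_{i-1})=h .
\end{equation}
Let $R(s)$ be the $q\times q$ matrix whose $i$th column is $e^{-Fs_{j_i}}G$ if $j_i>j_{i-1}$, and $Fe^{-Fs_{j_i}}G$ if $j_i=j_{i-1}$. By \eqref{aug}, the first kind of column describes a change of a jump, and the second a change of a switching time. There is no column for a change of $s_1$, because this instant is fixed before the current delay is known.

Let $D(T)=\det R(T,2T,\dots)$ and $\beta=\sum_{i=1}^q\sigma_ij_i$. We claim that $D\not\equiv0$ and $\ord D=-\beta$.

List the eigenvalues $\nu_1,\dots,\nu_q$ of $F$ in decreasing lexicographic order, so that $\operatorname{Re}\nu_i=\sigma_i$. By controllability, in a suitable complex basis the entries of $e^{-Ft}G$ are the functions $t^le^{-\nu t}$, with $l$ less than the multiplicity of $\nu$. The entries of $Fe^{-Ft}G$ are minus their derivatives. Each term of $D$ is therefore a polynomial times $\exp(-T\sum\nu_{\varpi(i)}j_i)$, for a permutation $\varpi$. If $j_i<j_{i'}$ and $\nu_{\varpi(i)}<\nu_{\varpi(i')}$, exchanging these two eigenvalues strictly lowers the sum. So the least sum is $\sum\nu_ij_i$. It is attained only when eigenvalues are assigned to columns as in the identity permutation, up to exchanges between two columns with the same node $j$.

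It remains to see that these terms do not cancel. Use the Laplace expansion along the groups of rows with a common eigenvalue $\nu$. After the exponentials are removed, the columns of a group of size $d$ are $\mathbf p(jT)$ or $\nu\mathbf p(jT)-\mathbf p'(jT)$, where $\mathbf p(t)=(1,t,\dots,t^{d-1})^\top$. If a group owns both columns of a node, the second can be replaced by $-\mathbf p'(jT)$. If two groups $\nu\ne\nu'$ share a node, the part $\mathbf p'(jT)$ lowers the degree in $T$ by one. To top degree, the two ways of sharing the node then combine into a factor $\pm(\nu-\nu')$. The top coefficient is thus a product of such factors and of determinants of Hermite interpolation problems at distinct nodes. None of these vanishes, which proves the claim.

Suppose now that \eqref{good} holds for $D$. For $|s_j-jT|\le1$, the entry of $R(s)$ in row $l$ and column $i$ is $\lesssim e^{-\sigma_lj_iT}$, and so is its derivative. By the rearrangement inequality, the gradient of $\det R(s)$ is $\lesssim e^{-\beta T}$. Hence there is $\eta_0$, with $1\lesssim\eta_0\le\frac12$, such that $|\det R(s)|\ge|D(T)|/2$ whenever $|s_j-jT|\le\eta_0$. Since all $\sigma_i\ge0$, rearrangement also shows that every minor of size $q-1$ is $\lesssim\exp(-T\sum_{i=2}^q\sigma_ij_{i-1})$. Cramer's rule and \eqref{slots} give
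\begin{equation}\label{inv}
\|R(s)^{-1}\|\lesssim e^{hT}\qquad\text{if }|s_j-jT|\le\eta_0\text{ for all }j.
\end{equation}

\emph{Step 3: a reference motion from the origin to the origin.}
Put $\mu_i=e^{\lambda_iT}$, and define real numbers $\bar u_k$ and scales $m_k$ by
\[
\sum_{k\ge0}\bar u_k\zeta^k=\frac{\prod_{i=1}^r(1-\mu_i\zeta)}{1+\zeta/2},\qquad m_k=2^{-k}e^{(\sigma_1+\dots+\sigma_k)T}.
\]
Then $|\bar u_k|\le4^rm_k$, and
\begin{equation}\label{mk}
2^{-j}m_k\le m_{k+j}\le2^{-j}e^{\sigma_1jT}m_k .
\end{equation}
Let $\bar\pi_k=(\bar u_{k+j},T)_{j\ge0}$, $\bar z_k=Z(\bar\pi_k)$ and $\bar v_k=\bar u_k-\bar u_{k-1}$, with $\bar u_{-1}=0$. By the Cayley--Hamilton theorem, $\sum\bar u_ke^{-A_zkT}=0$, so $\bar z_0=0$. Moreover,
\begin{equation}\label{tail}
\bar u_{k+1}=-\tfrac12\bar u_k,\qquad\bar z_{k+1}=-\tfrac12\bar z_k,\qquad m_{k+1}=\tfrac12m_k\qquad(k\ge r).
\end{equation}
By controllability there is a complex row vector $\ell$ with $\ell A_z=\lambda_1\ell$ and $\ell B_z=1$. The definition of $\bar v_k$ and \eqref{shift} give
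\[
\sum_{k\ge0}\bar v_k(-\zeta)^k=\frac{(1+\zeta)\prod_{i=1}^r(1+\mu_i\zeta)}{1-\zeta/2},\qquad
\sum_{k\ge1}\ell\bar z_k(-\zeta)^{k-1}=\int_0^Te^{\lambda_1t}dt\;\frac{\prod_{i=2}^r(1+\mu_i\zeta)}{1-\zeta/2}.
\]
The Taylor coefficients of the two fractions are polynomials in the $\mu_i$ with positive coefficients, so no exponential cancels. The integral has order $\sigma_1$. Hence, for $k\ge1$, both $\bar v_k$ and $\ell\bar z_k$ are exponential polynomials in $T$ of order $\sigma_1+\dots+\sigma_k$.

We now fix $T$ by applying Step 1 to $D$, to $\bar v_1,\dots,\bar v_{r+1}$ and to $\ell\bar z_1,\dots,\ell\bar z_r$. Then \eqref{inv} holds and, by \eqref{tail},
\begin{equation}\label{low}
m_k\lesssim|\bar v_k|,\qquad m_k\lesssim|\ell\bar z_k|\qquad\text{uniformly in }k\ge1 .
\end{equation}

\emph{Step 4: plans near the reference.}
Let $0<\eta\le\eta_0/3$. A \emph{$k$-plan} is a plan such that
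\begin{equation}\label{box}
|u_j-\bar u_{k+j}|\le\eta2^{-j}m_{k+j},\qquad|T_j-T|\le\eta2^{-j}\qquad(j\ge0).
\end{equation}
It satisfies $|s_j-jT|\le2\eta$ and $|v_j-\bar v_{k+j}|\le3\eta m_{k+j}$. The $k$-plans form a compact set in the product topology, on which $Z$ is continuous by dominated convergence. Its image $\mathcal Z_k$ is thus compact. By \eqref{tail}, $\mathcal Z_{r+1}=-\frac12\mathcal Z_r$.

The inputs of a $k$-plan $\pi$ and of $\bar\pi_k$ differ by at most $Cm_{k+j}$ within distance $2\eta$ of $jT$. Away from these neighborhoods they differ by at most $\eta m_{k+j}$ on $[jT,(j+1)T)$. Since $\ell Z(\pi)=-\int_0^\infty e^{-\lambda_1t}u_\pi\,dt$, \eqref{mk} yields
\[
|\ell Z(\pi)-\ell\bar z_k|\lesssim\eta\sum_{j\ge0}e^{-\sigma_1jT}m_{k+j}\le2\eta m_k .
\]
In the same way $|\ell\bar z_k|\lesssim m_k$. By \eqref{low}, we can fix $\eta$ with $1\lesssim\eta$ so that, for all $k\ge1$,
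\begin{equation}\label{read}
8\eta m_k\le|\bar v_k|,\qquad\text{and}\qquad m_k\lesssim|\ell z|\lesssim m_k\quad\text{for all }z\in\mathcal Z_k .
\end{equation}

\emph{Step 5: correction of a plan.}
We show that there is $\rho$, with $e^{-hT}\lesssim\rho\le1$, for which the following holds.
\begin{quote}
If $\pi$ is a $k$-plan and $\|d\|\le\rho m_k$, there is a plan $\pi'$ with the same $u_0$ and $T_0$ such that $Z(\pi')=Z(\pi)+d$ and $S\pi'$ is a $(k+1)$-plan.
\end{quote}
Let $\eta'=4^{-q}\eta/q$ and $\xi\in[-\eta',\eta']^q$. For each $i\le q$, add $m_k\xi_i$ to the jump $v_{j_i}$ if $j_i>j_{i-1}$, and add $\xi_i$ to the time $s_{j_i}$ otherwise. Let $Y(\xi)$ be the resulting right side of \eqref{aug}.

The modified times satisfy $|s_j-jT|\le3\eta\le\eta_0$. The modified jumps satisfy $|v_j-\bar v_{k+j}|\le4\eta m_{k+j}$, so $m_k\lesssim|v_j|$ for $j\le q$, by \eqref{mk} and \eqref{read}. The Jacobian $Y'(\xi)$ is $R(s)$ times a diagonal matrix with entries $-m_k$ or $v_{j_i}$. By \eqref{inv}, $\|Y'(\xi)^{-1}\|\lesssim e^{hT}/m_k$ on the whole cube. We can therefore choose $\rho$ as stated so that the solution of
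\[
\dot\xi=Y'(\xi)^{-1}(d,0),\qquad\xi(0)=0,
\]
stays in the cube up to time $1$. Then $Y(\xi(1))=Y(0)+(d,0)$.

Let $\pi'$ be the plan whose jumps and times are given by $\xi(1)$. By \eqref{aug}, it has the same $u_0$, and $Z(\pi')=Z(\pi)+d$. It has the same $T_0$, since $s_1$ was not moved. For $1\le j\le q$, the value $u_j$ has changed by at most $q\eta'm_k\le\eta2^{-j}m_{k+j}$, and $T_j$ by at most $2\eta'\le\eta2^{-j}$. Later entries are unchanged. So $\pi'$ satisfies \eqref{box} with $2\eta$ in place of $\eta$, which implies that $S\pi'$ is a $(k+1)$-plan.

\emph{Step 6: one sampling interval.}
For a constant $L\ge1$ fixed below, let
\[
\mathcal S_0=\{\|x\|\le\rho/2\},\qquad\mathcal S_k=\mathcal Z_k\times\{\|w\|\le Lm_k\}\quad(k\ge1).
\]
The first value of a $k$-plan satisfies $|u_0|\le Cm_k\le2Cm_{k+1}$. By \eqref{read}, there is $K\lesssim1$ such that $|u_0|\le K|\ell z'|$ for all $z'\in\mathcal Z_{k+1}$.

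Suppose that at a sampling instant $x=(z,w)\in a\mathcal S_k$, with $0\le k\le r$ and $a\in\R\setminus\{0\}$. Suppose also that the input $u^-$ still being applied satisfies
\begin{equation}\label{invt}
|u^-|\le K|\ell z| .
\end{equation}
If $k\ge1$, take a $k$-plan $\pi$ with $z=aZ(\pi)$. If $k=0$, take $\pi=\bar\pi_0$. Send the value $au_0$, and sample again after the time $T_0$. We claim that, for $\Delta_{\max}$ as in the theorem and small $|a|$, the next sample satisfies
\begin{equation}\label{step}
x^+=(z^+,w^+)\in a\mathcal S_{k+1}.
\end{equation}
By the choice of $K$, \eqref{invt} then holds at the next instant too.

By \eqref{read}, \eqref{invt} and the definition of $\mathcal S_0$, we have $|u^--au_0|\lesssim|a|m_k$. For fixed $T$, the solution of \eqref{sys} on this interval is $O(|a|)$, and it differs from that of the linearization by $o(|a|)$, uniformly in the data. Hence, if the delay is $\delta<\Delta_{\max}\le1$,
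\begin{gather}
z^+=e^{A_zT_0}\,a\big(Z(\pi)+d\big)+\int_0^{T_0}e^{A_zt}B_z\,dt\;au_0,\notag\\
ad=z-aZ(\pi)+\int_0^\delta e^{-A_zt}B_z\,dt\,(u^--au_0)+o(|a|).\label{defect}
\end{gather}
The term $z-aZ(\pi)$ is zero if $k\ge1$, and has norm at most $|a|\rho/2$ if $k=0$. Choose $\Delta_{\max}$ with $\rho\lesssim\Delta_{\max}$ so that the integral term in \eqref{defect}, and also $\Delta_{\max}|u^--au_0|$, are at most $|a|\rho m_k/4$. This allows a bound of the form stated in the theorem. For small $|a|$ we get $\|d\|\le\rho m_k$. By Step 5 and \eqref{shift}, $z^+=aZ(S\pi')\in a\mathcal Z_{k+1}$.

For large $\tau$ we have $\|e^{A_wT_0}\|\le\frac14$. Since $\int_0^\infty\|e^{A_wt}\|dt<\infty$, for small $|a|$ this gives
\[
\|w^+\|\le\tfrac14\|w\|+C_1|a|m_k,
\]
with $C_1\ge1$ independent of $T$ and $L$. Taking $L=4C_1$, we obtain $\|w^+\|\le\frac12L|a|m_k\le L|a|m_{k+1}$. This proves \eqref{step}.

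\emph{Step 7: the static controller.}
For $x\ne0$, let $k(x)$ be the largest $k\in\{1,\dots,r\}$ such that $x\in a\mathcal S_k$ for some real $a\ne0$. Let $a(x)$ be such a number of least modulus. It exists because $\mathcal S_k$ is compact and, by \eqref{read}, does not contain $0$. If there is no such $k$, put $k(x)=0$ and $a(x)=2\|x\|/\rho$. Select a plan as in Step 6, and define
\[
\kappa(x)=a(x)u_0,\qquad\tau_s(x)=T_0\in[\tau,\tau+3].
\]
Put $\kappa(0)=0$ and $\tau_s(0)=T$. Only small $x$ matter, and $\kappa$ may be set to zero elsewhere.

For fixed $T$, the ratio $|a(x)|/\|x\|$ lies between two positive constants. Condition \eqref{invt} holds at $t_0$, where $u^-=0$. By \eqref{step}, $k(x^+)\ge\min\{k(x)+1,r\}$, and $|a(x^+)|/|a(x)|$ is bounded. If $k(x)=r$, then
\[
x^+\in a(x)\mathcal S_{r+1}=-\tfrac12a(x)\mathcal S_r,
\]
so $|a(x^+)|\le\frac12|a(x)|$. Thus $|a|$ grows by a bounded factor during at most $r$ steps, and is at least halved at every later step. If $x_0$ is small, induction shows that $|a|$ always stays in the range required by Step 6. The state and the input are $O(|a|)$ on each sampling interval, so the loop is exponentially stable.
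\end{proof}

\begin{remark}
The controller has the form required in~\cite{DDD}: it uses the current sample only, and it never measures a delay. The design for $\tau_0$ also serves every smaller $\tau$. A vector $b$ as in the theorem exists whenever the eigenvalues of $A_z$ are simple.
\end{remark}

\begin{remark}
The feedback is designed for the given $\tau$ and may be discontinuous. The overshoot and the region of attraction depend on $\tau$. For a linear plant the terms $o(|a|)$ vanish, and the result is global. Plants whose linearization is not stabilizable, some of which are treated in~\cite{Anta,PM}, are not covered.
\end{remark}

\section{Limits of Digital Stabilizing Control}\label{S4}

The upper bounds on the delay margin require a further assumption.

\begin{assumption}\label{A2}
$p=1$, the matrix $A$ has at least one eigenvalue with positive real part, and all such eigenvalues are real.
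\end{assumption}

Multiple eigenvalues are allowed, and there is no further restriction on the eigenvalues in the closed left half plane.

\subsection{Self Triggered Sampling}

The next theorem applies to controllers with arbitrary memory, and it does not require convergence of the state.

\begin{theorem}\label{T2}
Under Assumptions~\ref{A1} and~\ref{A2}, there are $C,N,\tau_0$, depending only on $(A,B)$, with the following property. If a self triggered controller with $t_{k+1}-t_k\ge\tau\ge\tau_0$ makes the loop stable, then
\[
\Delta_{\max}\le C\tau^Ne^{-h\tau}.
\]
If $A$ is regular, one can take $N=0$.
\end{theorem}

\begin{proof}
Let $\sigma_1\ge\dots\ge\sigma_m>0$ be the positive eigenvalues. Let $E$ be the $m$-dimensional space of real solutions of $\prod_{i=1}^m(\frac{d}{dt}+\sigma_i)P=0$, with a fixed norm.

\emph{Step 1: a test function.}
Given $2\le s_1<\dots<s_{m-1}$, choose $P\in E$ of norm one that vanishes at these points. We prove that, with constants independent of the points,
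\begin{align}
|P(0)-P(\delta)|&\ge c\,\delta&&(0\le\delta\le1),\label{Pa}\\
|P(t)|&\le Ct^{m-1}e^{-\Lambda_m(t)}&&(t\ge s_{m-1}),\label{Pb}
\end{align}
where $s_0=0$ and $\Lambda_i(t)=\sigma_it+\sum_{l<i}(\sigma_l-\sigma_{l+1})s_l$.

Put $P_m=P$ and $P_{i-1}=P_i'+\sigma_iP_i$. Then $P_0=0$ and $P_1=c_1e^{-\sigma_1t}$ with $|c_1|\le C$. Start from $s_l^m=s_l$ and apply Rolle's theorem to $e^{\sigma_it}P_i$. This gives zeros $s_1^i<\dots<s_{i-1}^i$ of each $P_i$, with $s_l^i<s_l^{i-1}<s_{l+1}^i$. In particular $s_l^i\ge s_l$. For every zero $s$ of $P_i$,
\begin{equation}\label{rolle}
P_i(t)=\int_s^te^{-\sigma_i(t-y)}P_{i-1}(y)\,dy .
\end{equation}
Hence $c_1\ne0$, since otherwise $P=0$.

Taking $s=s_1^i$ in \eqref{rolle}, induction shows that $(-1)^{i-1}c_1P_i>0$ on $[0,s_1^i)$. So $P$ has constant sign on $[0,2)$, and there
\[
|P|'=-\sigma_m|P|-|P_{m-1}|\le-\sigma_m|P| .
\]
For $t\in[0,1]$ it follows that $|P(t)|\ge\max_{[1,2]}|P|\ge c$, by equivalence of norms. Integration gives \eqref{Pa}.

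Now take $s=s_{i-1}^i$ in \eqref{rolle}. For $y\ge s_{i-1}^i\ge s_{i-1}$,
\[
\sigma_i(t-y)+\Lambda_{i-1}(y)=\Lambda_i(t)+(\sigma_{i-1}-\sigma_i)(y-s_{i-1})\ge\Lambda_i(t).
\]
Since $s_{i-1}^i\ge s_{i-2}^{i-1}$ (with $s_0^1=0$), induction gives $|P_i(t)|\le|c_1|t^{i-1}e^{-\Lambda_i(t)}$ for $t\ge s_{i-1}^i$. This proves \eqref{Pb}. If the $\sigma_i$ are distinct, the factors $e^{-(\sigma_{i-1}-\sigma_i)(y-s_{i-1})}$ have bounded integrals, and \eqref{Pb} holds without $t^{m-1}$.

\emph{Step 2: two runs of the loop.}
Let $\epsilon>0$ be small. By Lyapunov's indirect method, the origin of $\dot x=f_0(x,0)$ is unstable. We can therefore fix $x_0$ such that the uncontrolled motion leaves the ball of radius $\epsilon$, while all closed loop motions satisfy $\|x\|+|u|\le\epsilon$. Let $M$ be the supremum of $|u_k-u_{k-1}|$ over all $k\ge0$ and all delay sequences, for this $x_0$. Then $0<M\le2\epsilon$.

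Choose $k$ and $\Delta_0,\dots,\Delta_{k-1}$ such that $v=u_k-u_{k-1}$ satisfies $|v|\ge M/2$. Put $\delta=\min\{\Delta_{\max}/2,1\}$. Continue the run in two ways: with $\Delta_k=0$, and with $\Delta_k=\delta$. In both runs let all later delays be zero. Measure time from $t_k$, and let $s_1<s_2<\cdots$ be the positive instants at which at least one run samples.

The two runs share $t_{k+1}$, because it was chosen at $t_k$. For $j\ge2$, there are thus at most $1+2(j-2)$ of the instants $s_i$ below $j\tau$. With $j_i$ as in \eqref{slots}, we obtain
\begin{equation}\label{nodes}
s_i\ge j_i\tau\qquad(i\ge1).
\end{equation}
The difference of the two inputs is
\[
\tilde u=v\mathbf 1_{[0,\delta)}+\sum_{i\ge1}b_i\mathbf 1_{[s_i,\infty)},\qquad|b_i|\le2M,
\]
so $|\tilde u(t)|\le CM(1+t)$. The difference $\tilde x$ of the states is bounded and satisfies
\[
\dot{\tilde x}=A\tilde x+B\tilde u+\psi,\qquad\tilde x(0)=0,\qquad\|\psi\|\le\epsilon'(\|\tilde x\|+|\tilde u|).
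\]
Here $\epsilon'\to0$ as $\epsilon\to0$, because $f_0$ is $C^1$.

\emph{Step 3: comparison.}
Let the subscript $+$ denote the spectral component of the positive eigenvalues. Since $\tilde x$ is bounded,
\begin{equation}\label{anti}
\tilde x_+(t)=-\int_t^\infty e^{A_+(t-y)}\big(B_+\tilde u(y)+\psi_+(y)\big)\,dy .
\end{equation}
Let $\|g\|_*=\sup_{t\ge0}e^{-\sigma_mt/2}\|g(t)\|$. Use \eqref{anti} for $\tilde x_+$, and forward variation of constants for the other component, whose free motion grows at most polynomially. This gives $\|\tilde x\|_*\le C(\|\tilde u\|_*+\|\psi\|_*)$. All these norms are finite. For small $\epsilon$ it follows that
\[
\|\psi\|_*\le C\epsilon'\|\tilde u\|_*\le C\epsilon'M .
\]

Take $P$ from Step 1 for the instants $s_1,\dots,s_{m-1}$. Since $(A_+,B_+)$ is controllable, the entries of $e^{-A_+t}B_+$ form a basis of $E$. Hence $-P'(t)=\ell_Pe^{-A_+t}B_+$ for a row vector with $\|\ell_P\|\le C$. Apply $\ell_P$ to \eqref{anti} at $t=0$:
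\[
\Big|v\big(P(0)-P(\delta)\big)+\sum_{i\ge m}b_iP(s_i)\Big|=\Big|\int_0^\infty P'\tilde u\,dt\Big|\le C\epsilon'M .
\]
For large $\tau$ the function $t^{m-1}e^{-\sigma_mt}$ decreases on $[\tau,\infty)$, and the sequence $j_i$ takes each value at most twice. So \eqref{Pb}, \eqref{nodes} and summation by parts in \eqref{slots} give
\[
\sum_{i\ge m}|P(s_i)|\le C\tau^{m-1}\exp\Big(-\tau\Big[\sigma_mj_m+\sum_{l<m}(\sigma_l-\sigma_{l+1})j_l\Big]\Big)=C\tau^{m-1}e^{-h\tau}.
\]
Using \eqref{Pa} and dividing by $M$, we find $\delta\le C\tau^{m-1}e^{-h\tau}+C\epsilon'$. Let $\epsilon\to0$. For large $\tau$ the remaining bound is less than one, so $\delta=\Delta_{\max}/2$, and the theorem follows. If $A$ is regular, the factor $\tau^{m-1}$ is absent.
\end{proof}

\subsection{Constant Sampling}

To measure what self triggering gains, we compare it with the best controller with constant sampling. The first part of the next theorem also gives a lower bound on $\Delta^\star$ for the multi-input plants not covered by Theorem~\ref{T1}.

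\begin{theorem}\label{T3}
Under Assumption~\ref{A1}, there are $c,C,\tau_0>0$ and $N\ge0$ such that the following holds for $\tau\ge\tau_0$.
\begin{enumerate}
\item For any $p$, some linear feedback with a constant sampling time $T\ge\tau$ makes the loop exponentially stable for $\Delta_{\max}=c\tau^{-N}e^{-H\tau}$.
\item Under Assumption~\ref{A2}, every controller with a constant sampling time $T\ge\tau$ that makes the loop stable has $\Delta_{\max}\le C\tau^Ne^{-H\tau}$.
\end{enumerate}
If $A$ is regular, one can take $N=0$.
\end{theorem}

\begin{proof}
For part 2, repeat the proof of Theorem~\ref{T2}. The two runs now share all their instants, so \eqref{nodes} holds with $j_i=i$. For this sequence the sum in \eqref{slots} is $H$.

For part 1, use the notation of the proof of Theorem~\ref{T1}, with $r\ge1$, vector valued plans, and $G=(0,I_p)$. Let $(F_0,G_0)$ be the single-input companion pair of $\chi(s)=s\det(sI-A_z)$. Steps 1 and 2 of that proof apply to this pair with $j_i=i$. They give $T\in[\tau+1,\tau+2]$ and real numbers $c_{ij}$ such that
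\[
F_0^iG_0=\sum_{j=1}^qc_{ij}e^{-F_0jT}G_0,\qquad|c_{ij}|\lesssim e^{HT}\qquad(0\le i\le r).
\]
Since $G_0$ is cyclic, $\chi$ divides the entire function $s^i-\sum_jc_{ij}e^{-sjT}$. Since $\chi(F)=0$, we get $F^i=\sum_jc_{ij}e^{-FjT}$. Call a plan \emph{uniform} if all $T_j=T$. By controllability of $(F,G)$ and \eqref{aug}, every $d\in\R^r$ equals $Z(\pi_d)$ for a uniform plan with
\begin{equation}\label{corr}
u_0=0,\qquad u_j=0\ \ (j\ge q),\qquad\|u_j\|\lesssim e^{HT}\|d\| .
\end{equation}

Let $|z|_T^2$ be the minimum of $\sum_j16^j\|u_j\|^2$ over the uniform plans with $Z(\pi)=z$. Then $|\cdot|_T$ is a norm, and the minimizing plan is linear in $z$. Let $\kappa(x)$ be its first value, so that $\|\kappa(x)\|\le|z|_T$.

Write $x(kT)=(z_k,w_k)$, with $(z_{-1},w_{-1})=0$, and let $y_k=\max\{|z_k|_T,|z_{k-1}|_T\}$. In the linearized system, the delay produces a defect $d$ as in \eqref{defect}, with $\|d\|\le C\Delta_{\max}y_k$. Add the values of $\pi_d$ to those of the minimizing plan for $z_k$, and apply \eqref{shift}. For large $\tau$ and a suitable $\Delta_{\max}$ with $e^{-HT}\lesssim\Delta_{\max}$, we obtain
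\[
|z_{k+1}|_T\le\tfrac14|z_k|_T+\tfrac1{16}y_k,\qquad\|w_{k+1}\|\le\tfrac14\|w_k\|+C_2y_k .
\]
Hence $W_k=|z_k|_T+\|w_k\|/(16C_2)$ satisfies $W_{k+1}\le\frac38\max\{W_k,W_{k-1}\}$. The nonlinear terms add $o(\max\{W_k,W_{k-1}\})$, uniformly in the delay. For small $x_0$ the inequality thus holds with $\frac12$ in place of $\frac38$, and the loop is exponentially stable.
\end{proof}

Under Assumptions~\ref{A1} and~\ref{A2}, the three theorems give
\[
\lim_{\tau\to\infty}\frac1\tau\log\frac1{\Delta^\star(\tau)}=h,\qquad
\lim_{\tau\to\infty}\frac1\tau\log\frac1{\Delta_c^\star(\tau)}=H .
\]
If $A$ is also regular, then $e^{h\tau}\Delta^\star(\tau)$ and $e^{H\tau}\Delta_c^\star(\tau)$ stay between positive constants for large $\tau$.

\begin{remark}
Equivalently, under Assumptions~\ref{A1} and~\ref{A2}, the longest minimum sampling time compatible with a delay bound $\Delta\to0$ is asymptotic to $h^{-1}\log(1/\Delta)$. With constant sampling it is asymptotic to $H^{-1}\log(1/\Delta)$. Since $H-h=\sigma_3+\sigma_5+\cdots\le h-\sigma_1$, the gain $H/h$ lies in $[1,2)$. It exceeds one exactly when there are at least three positive eigenvalues.
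\end{remark}

\begin{remark}\label{Rc}
The upper bounds can fail for complex eigenvalues. Consider $\dot z=\lambda z+u$, with $z\in\mathbb C\simeq\R^2$, $u\in\R$, $\lambda\notin\R$ and $\sigma=\operatorname{Re}\lambda>0$. Here $h=H=2\sigma$. Let $\gamma_j=\int_{jT}^{(j+1)T}e^{-\lambda t}dt$, and choose $T\in[\tau,\tau+C]$ so that $\gamma_1$ is real. Then $\arg\gamma_2=\arg\lambda+o(1)$ modulo $\pi$. So $d=-\gamma_1u_1-\gamma_2u_2$ has a real solution with
\[
|u_1|+|u_2|\le C\big(e^{\sigma T}|d|+e^{2\sigma T}|\operatorname{Im}d|\big).
\]
The defect $\int_0^\delta e^{-\lambda t}dt$ of a unit jump is $O(\delta)$, and its imaginary part is $O(\delta^2)$. Using this in place of \eqref{corr}, the proof of Theorem~\ref{T3} gives stability for $\Delta_{\max}=ce^{-\sigma\tau}$.
\end{remark}

\section{An Example of Application}\label{S5}

Consider the system
\[
\dot x_1=3x_1+u+\varphi_1(x,u),\qquad\dot x_2=2x_2+u+\varphi_2(x,u),\qquad\dot x_3=x_3+u+\varphi_3(x,u),
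\]
where the $\varphi_i$ are $C^1$ and vanish at the origin together with their first derivatives. Both assumptions hold, $A$ is regular, $h=5$ and $H=6$. For large $\tau$,
\[
ce^{-5\tau}\le\Delta^\star(\tau)\le Ce^{-5\tau},\qquad ce^{-6\tau}\le\Delta_c^\star(\tau)\le Ce^{-6\tau}.
\]

The source of the difference can be seen explicitly. The entries of $e^{-Ft}G$ span the polynomials $P$ of degree at most three in $e^{-t}$. To first order, delaying a unit jump at time $0$ by $\delta$ adds $\delta P'(0)$ to the sum $\sum v_jP(s_j)$, and the later commands must cancel this term. Lagrange and Hermite interpolation give, respectively,
\begin{align*}
-P'(0)&\approx3e^{3T}P(T)-3e^{5T}P(2T)+3e^{6T}P(3T)-3e^{6T}P(4T),\\
-P'(0)&\approx3e^{3T}P(T)+3e^{5T}P(2T)+3e^{5T}P'(2T)-3e^{5T}P(3T),
\end{align*}
where each coefficient is exact up to a factor $1+O(e^{-T})$. The first formula changes only the jumps, and it needs corrections of size $\delta e^{6T}$. The second also moves the instant $2T$, and it needs only $\delta e^{5T}$.

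The gain is larger for the chain $\dot x_i=x_i+x_{i+1}$, $i=1,\dots,n$, with $x_{n+1}=u$. Here $h=\lfloor n/2\rfloor+1$ and $H=n$. As the delay bound tends to zero, self triggering lengthens the best minimum sampling time by the factor $n/(\lfloor n/2\rfloor+1)$, which is close to two for large $n$.

\section{Conclusions}

For single-input $C^1$ systems with stabilizable linearization, a static self triggered controller achieves local exponential stability with any long minimum sampling time $\tau$ and delays up to $e^{-(h+o(1))\tau}$. If the unstable eigenvalues are real, the exponent $h$ is optimal. In that case it is strictly better than the exponent of constant sampling as soon as there are three unstable modes. For complex unstable eigenvalues and for several inputs we have proved only lower bounds on the delay margin. Remark~\ref{Rc} shows that the optimal exponent can then be smaller than $h$, and its general value remains open.

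\begin{thebibliography}{99}\small
\bibitem{Velasco} M. Velasco, J. M. Fuertes and P. Mart\'i, The self triggered task model for real-time control systems, \emph{24th IEEE Real-Time Systems Symposium}, work in progress session, 2003.
\bibitem{Wang} X. Wang and M. D. Lemmon, Self-triggered feedback control systems with finite-gain $\mathcal L_2$ stability, \emph{IEEE Trans. Automat. Control} 54(3), 2009.
\bibitem{Anta} A. Anta and P. Tabuada, To sample or not to sample: self-triggered control for nonlinear systems, \emph{IEEE Trans. Automat. Control} 55(9), 2010.
\bibitem{Tabuada} P. Tabuada, Event-triggered real-time scheduling of stabilizing control tasks, \emph{IEEE Trans. Automat. Control} 52(9), 2007.
\bibitem{DDD} M. D. Di Benedetto, S. Di Gennaro and A. D'Innocenzo, Digital self triggered robust control of nonlinear systems, arXiv preprint, August 2011.
\bibitem{PM} A. V. Proskurnikov and M. Mazo Jr., Lyapunov event-triggered stabilization with a known convergence rate, \emph{IEEE Trans. Automat. Control} 65(2), 2020; arXiv:1803.08980.
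\bibitem{Tiberi} U. Tiberi and K. H. Johansson, On the robustness of self-triggered sampling of nonlinear control systems, arXiv:1510.00564.
\bibitem{Hertneck} M. Hertneck and F. Allg\"ower, Dynamic self-triggered control for nonlinear systems with delays, \emph{IFAC-PapersOnLine} 55, 2022.
\bibitem{Heemels} W. P. M. H. Heemels, A. R. Teel, N. van de Wouw and D. Ne\v si\'c, Networked control systems with communication constraints: tradeoffs between transmission intervals, delays and performance, \emph{IEEE Trans. Automat. Control} 55(8), 2010.
\bibitem{Middleton} R. H. Middleton and D. E. Miller, On the achievable delay margin using LTI control for unstable plants, \emph{IEEE Trans. Automat. Control} 52(7), 2007.
\bibitem{Qi} T. Qi, J. Zhu and J. Chen, Fundamental limits on uncertain delays: when is a delay system stabilizable by LTI controllers?, \emph{IEEE Trans. Automat. Control} 62(3), 2017.
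\bibitem{Wakaiki} M. Wakaiki, K. Okano and J. P. Hespanha, Stabilization of systems with asynchronous sensors and controllers, arXiv:1601.07888.
\bibitem{Khojasteh} M. J. Khojasteh, P. Tallapragada, J. Cort\'es and M. Franceschetti, Time-triggering versus event-triggering control over communication channels, arXiv:1703.10744.
\bibitem{Antunes} D. J. Antunes and J. P. Hespanha, Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate, arXiv:2310.17033.
\bibitem{KHN} R. E. Kalman, Y. C. Ho and K. S. Narendra, Controllability of linear dynamical systems, \emph{Contributions to Differential Equations} 1, 1963.
\bibitem{Elia} N. Elia and S. K. Mitter, Stabilization of linear systems with limited information, \emph{IEEE Trans. Automat. Control} 46(9), 2001.
\bibitem{Fu} M. Fu and L. Xie, The sector bound approach to quantized feedback control, \emph{IEEE Trans. Automat. Control} 50(11), 2005.
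\bibitem{Coron} J.-M. Coron, Global asymptotic stabilization for controllable systems without drift, \emph{Math. Control Signals Systems} 5, 1992.
\bibitem{Sussmann} H. J. Sussmann, Some properties of vector field systems that are not altered by small perturbations, \emph{J. Differential Equations} 20, 1976.
\bibitem{Karlin} S. Karlin and W. J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience, 1966.
\end{thebibliography}

\end{document}
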